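# A Sharp Black-Box Threshold for Compressed Sensing with Flow Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can be inverted and its likelihood can be evaluated. We determine when such access suffices for efficient compressed sensing. Consider signals in $\mathbb R^n$ near the image of a $k$-dimensional subspace under a diffeomorphism of condition number $\kappa$. We observe $m\ge Ck$ Gaussian measurements and put $\Delta=\min\{k,n/m\}$. For worst-case flows and signals, and algorithms that query the flow, its inverse and their derivatives, there is a sharp threshold at
$$\log\kappa=\frac{\pi+o(1)}{\log\Delta}\qquad(\Delta\to\infty).$$
Below it, a sequence of warm-started steps recovers the signal stably in polynomial time. Above it, every such algorithm needs $\exp(k^{\Omega(1)})$ queries, although the measurements determine the signal. At a fixed sampling rate, with $k=o(n)$, the lower bound becomes $\exp(\Omega(k))$. It holds even on instances whose MAP minimizers form a unique Lipschitz path for small regularization weights.

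## 1 Introduction

In compressed sensing, an image $x_T\in\mathbb R^n$ must be estimated from
$$y=Ax_T+e,\qquad A\in\mathbb R^{m\times n},\quad m<n.$$
A generative prior can make this statistically possible with $m\ll n$ (Bora et al., 2017; Jalal et al., 2021). When the prior is a normalizing flow $G$ with density $p_G$, the usual estimator minimizes the maximum a posteriori (MAP) loss
$$\mathcal L(x;\lambda)=\|y-Ax\|^2-\lambda\log p_G(x).\tag{1}$$

This loss is not convex. Liu, Yang, Zhang and Lei (2023) proposed AIPO, which raises $\lambda$ gradually and starts each subproblem from the previous solution. They proved global convergence under smoothness, a local error bound, and Lipschitz continuity of the minimizer $x^*(\lambda)$. Their algorithm is given the starting point
$$x^*(0)\in\arg\max\{p_G(x):Ax=y\}.\tag{2}$$
But (2) is itself compressed sensing with a flow prior. The basic question therefore remains: does the ability to evaluate and invert a flow allow efficient recovery from few measurements?

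We answer it in the black-box model. Write $G=H\circ D$, where the linear map $D$ has $k$ dominant directions and the nonlinear map $H$ has condition number $\kappa$. Suppose $m\ge Ck$ and $\Delta=\min\{k,n/m\}$ is large. Theorem 3.4 shows:

- If $\log\kappa\cdot\log\Delta$ is below $\pi$ by a fixed margin, a polynomial-time algorithm recovers each signal with high probability, for every such $H$. It needs no random weights, curvature bound or projection oracle.
- If the product is above $\pi$ by a fixed margin, every black-box algorithm needs $\exp(k^{\Omega(1)})$ queries on some flow and signal.

In particular, fix $\kappa>1$ and let $k=n^a$ with $0<a<1$. Polynomially many queries then suffice only if $m$ is a *constant fraction of $n$*. The critical fraction is $\exp(-(\pi+o(1))/\log\kappa)$ as $\kappa\to1$.

The constant $\pi$ has a geometric origin. A map of condition number $\kappa$ can turn a direction by about $\log\kappa$ radians per unit of logarithmic scale. An algorithm sees the signal's direction at a scale smaller by a factor $\sqrt\Delta$. Recovery fails when this leaves room for a quarter turn, that is, when $\log\kappa\cdot\log\sqrt\Delta>\pi/2$.

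Section 2 gives the model and earlier work. Section 3 presents the algorithm and the threshold. Section 4 draws consequences for MAP optimization, and Section 5 concludes. Full proofs are in the appendix.

## 2 Backgrounds

### 2.1 Normalizing Flows

A flow is a diffeomorphism $G$ of $\mathbb R^n$, and $p_G$ is the density of $G(z)$ for standard Gaussian $z$. Its range is all of $\mathbb R^n$, so its value as a prior comes from contracting most directions. Asim et al. (2020) made this precise for linear $G$, bounding the error of (2) by the small singular values of $G$.

We study the nonlinear version
$$G(z)=H(Dz),\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_1\ge\dots\ge d_n>0.$$
Let $E=\mathbb R^k\times\{0\}$ and let $\Pi$ be the orthogonal projection onto $E$. If the $d_i$ with $i>k$ are small, samples lie near the manifold $H(E)$.

### 2.2 Algorithms and Hardness for Generative Priors

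Existing efficient recovery guarantees use additional structure. This may be random weights (Hand and Voroninski, 2018; Daskalakis et al., 2020), an oracle for projection onto the model (Shah and Hegde, 2018), or near-isometry together with a quantitative smoothness bound (Latorre et al., 2019). The last is closest to our upper bound. Scarlett et al. (2022) identify guarantees beyond random generators as a central challenge.

On the negative side, Lei et al. (2019) showed that inverting a ReLU generator is NP-hard. That obstacle is absent for a flow, whose inverse is available. Conditional sampling is hard for coupling flows (Whang et al., 2021) and for diffusion models (Gupta et al., 2024), under complexity assumptions. Our lower bound is unconditional but black-box. It concerns Gaussian measurements and maps $H$ that are nearly isometric.

### 2.3 Rotation under Bi-Lipschitz Maps

John (1961) observed that a map with small strain can accumulate rotation logarithmically across scales. Gutlyanskii and Martio (2001) found the sharp rate in the plane. Matoušková (2002) and Kalton (2003) studied the resulting logarithmic loss in high dimension. Our hard instances are versions of these spiral maps, hidden in a random plane in the manner of Nemirovski and Yudin (1983). For the algorithm, we prove a rotation bound that is asymptotically sharp and independent of the dimension.

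## 3 Methodology

### 3.1 The Recovery Problem

An algorithm receives $A$, $y$ and $D$, and may be randomized. One *query* at $q\in\mathbb R^n$ returns $H(q)$, $H^{-1}(q)$ and all existing derivatives of both maps at $q$. One query thus evaluates $G$, $G^{-1}$, or $\log p_G$ with its derivatives. This model includes gradient descent, Adam, Newton's method, Langevin dynamics and continuation in $\lambda$, in either image or latent space. Our lower bounds allow unlimited computation between queries.

### 3.2 Amortizing over Scales

We maintain a latent estimate $u\in E$ and a bound $R$ on its error. Each stage reduces $R$ by a fixed factor and supplies the starting point for the next stage. The parameter $\gamma\in(0,1)$ is the margin from the threshold, and $C=C(\gamma)$ is the constant in Theorem 3.4.

**Algorithm 1.** *Input:* $A$, $y$, an initial radius $R_0$ and a noise bound $\eta>0$.

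1. Set $u=0$, $R=R_0$ and $\alpha=\gamma/80$.
2. While $R\ge C\eta$:
   - Set $p=H(u)$ and $r=y-Ap$.
   - If $n/m\le k$, take an *inverse step*. With $\theta=\sqrt{m/n}$ and a fresh $g'\sim N(0,I_n)$, set
   $$d=\theta^{-1}\,\Pi\Big[H^{-1}(p+\theta A^\top r)-H^{-1}\big(p+\|r\|g'/\sqrt n\big)\Big].$$
   - Otherwise take a *forward step*. With fresh standard Gaussian vectors $\xi^{(1)},\dots,\xi^{(n)}$ in $E$, set
   $$d=\frac1n\sum_{i=1}^n\Pi\,\nabla H\big(u+R\xi^{(i)}/\sqrt k\big)^\top A^\top r.$$
   - Replace $R$ by $(1-\alpha^2)R$. Then replace $u$ by the point of $(\alpha^2R/\sqrt k)\mathbb Z^k\subset E$ nearest to $u+\alpha d$.
3. Return $\hat x=H(u)$.

As in denoising-based message passing (Metzler et al., 2016), $A^\top r$ behaves like $x_T-p$ plus Gaussian noise. The inverse step damps this vector until its noise is comparable to the current error. It then subtracts the response to pure noise, which removes the bias caused by nonlinearity. The forward step uses a Gaussian-smoothed Jacobian. Rounding lets us reuse $A$ at every stage.

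### 3.3 Theoretical Analysis

**Assumption 3.1 (conditioning).** $H$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with
$$\kappa^{-1/2}\|z-z'\|\le\|H(z)-H(z')\|\le\kappa^{1/2}\|z-z'\|.\tag{3}$$
The symmetric normalization can be arranged by moving a scalar into $D$.

**Assumption 3.2 (measurements).** The entries of $A$ are i.i.d. $N(0,1/m)$ and independent of $(H,x_T,e)$.

**Assumption 3.3 (signal).** With $z_T=H^{-1}(x_T)$ and $u_T=\Pi z_T$,
$$\|u_T\|\le R_0,\qquad \|z_T-u_T\|+\|e\|\le\eta.$$

**Theorem 3.4.** For every $\gamma\in(0,1)$ there is $C$ such that the following holds whenever $m\ge Ck$ and $\Delta=\min\{k,n/m\}\ge C$.

**(a)** Suppose $\log\kappa\le(1-\gamma)\pi/\log\Delta$. Under Assumptions 3.1–3.3, Algorithm 1 stops after $\ell\le C\log(2+R_0/\eta)$ stages, and
$$\|\hat x-x_T\|\le2C\eta$$
with probability at least $1-\ell e^{-m/C}$. A stage uses three queries if $n/m\le k$, and $n+1$ otherwise.

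**(b)** Suppose $\log\kappa\ge(1+\gamma)\pi/\log\Delta$. There is a random instance satisfying Assumptions 3.1–3.2, with $e=0$, $z_T\in E$ and $\|x_T\|=\|z_T\|=1$, on which every algorithm making at most $\exp(k^{\gamma/4})$ queries has
$$\|\hat x-x_T\|\ge0.9$$
with probability at least $1-\exp(-k^{\gamma/4})$. Nevertheless, $x_T$ is almost surely the only point of $H(E)$ consistent with $y$.

**Remark 3.5.** Part (a) covers out-of-distribution signals. For $x_T\sim p_G$ we have $\mathbb E\|z_T-u_T\|^2=\sum_{i>k}d_i^2$, so the error is governed by the spectral tail, as in the linear theory.

The geometric ingredient is the following lemma.

**Lemma 3.6 (rotation).** For every $\gamma>0$ there are $\varepsilon_\gamma,C_\gamma>0$, independent of $n$, with this property. Let $F$ be a bijection of $\mathbb R^n$ satisfying (3), with $\varepsilon=\log\kappa\le\varepsilon_\gamma$. If $v\ne0$, $\|q-p\|\le12\|v\|$ and $0<\theta\le1$, then
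$$\angle\big(F(q+\theta v)-F(q),\ F(p+v)-F(p)\big)\le\varepsilon\Big((1+\gamma/2)\log\frac1\theta+C_\gamma\Big).$$

*Proof sketch of Theorem 3.4.* Put $v=x_T-p$. Gaussian concentration shows that the inverse step computes, up to a small error, $\Pi[H^{-1}(q+\theta v)-H^{-1}(q)]/\theta$ at a point $q$ near $p$. Below the threshold, Lemma 3.6 makes this vector positively correlated with $u_T-u$, so the error contracts. The forward step is similar, with $\theta\approx k^{-1/2}$.

Above the threshold, we rotate a hidden plane by an angle that grows logarithmically with the fraction of a point lying in that plane. The signal undergoes a quarter turn. Every query has too small a component in the plane to see any rotation. ∎

## 4 Consequences at a Fixed Sampling Rate

In this section $n\to\infty$, $m/n\to\delta\in(0,1)$, $k\to\infty$ and $k/n\to0$. Fix $\kappa$ and $\theta\in(\sqrt\delta,1)$ with
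$$(\kappa^{1/2}-\kappa^{-1/2})\log(1/\theta)>\pi/2.\tag{4}$$
We can take $\theta$ arbitrarily close to $\sqrt\delta$ whenever $(\kappa^{1/2}-\kappa^{-1/2})\log(1/\delta)>\pi$. For the sampling ratios $2000/12288$ and $4000/12288$ used by Liu et al., the values $\kappa=5$ and $\kappa=10$ respectively suffice.

### 4.1 MAP Estimation

**Theorem 4.1.** Let $D=\operatorname{diag}(k^{-1/2}I_k,\ n^{-2}I_{n-k})$. There are constants $c,r_0>0$ and a random noiseless instance with $\|x_T\|=1$, satisfying Assumptions 3.1–3.2 with $H$ smooth and volume preserving, for which each statement below holds with probability $1-o(1)$.

1. For all $\lambda\in(0,c/k]$, the loss (1) has a bounded Hessian and a unique minimizer $x^*(\lambda)$. It is strongly convex on the ball of radius $r_0/2$ around that minimizer. The path, completed by (2), is Lipschitz on $[0,c/k]$.
2. Uniformly on this interval, $\|x^*(\lambda)-x_T\|\le2\sqrt{\lambda k}+o(1)$.
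3. Any given algorithm making at most $e^{ck}$ queries has error at least $\sqrt{1-\theta^2}$. Its output neither solves (2) nor minimizes (1) to within $\lambda k/2$, for any $\lambda\in(0,c/k]$.

Least squares, which ignores the flow, already has error $\sqrt{1-\delta}+o(1)$. Queries to the flow therefore give essentially no improvement on these instances.

Statement 1 supplies the hypotheses of the AIPO theorem, except that the error-bound constant depends on $\lambda$. This exception is unavoidable when $m<n$, because $\nabla\mathcal L(\cdot;0)$ vanishes on an affine subspace. A regular path thus does not imply tractability: finding its starting point can take exponentially many queries.

### 4.2 Signals Drawn from the Prior

In the instances above, the flow depends on the signal. With a Gaussian mixture as base distribution, the flow can be chosen first.

**Theorem 4.2.** There are $c>0$, a known Gaussian mixture $\nu$ with $\lceil e^{2ck}\rceil$ components centered in $E$ and covariance $n^{-4}I$, and a random smooth diffeomorphism $H$ satisfying (3) with probability $1-o(1)$, with this property. Draw $z\sim\nu$ independently of $H$, set $x_T=H(z)$, and observe $y=Ax_T$ under Assumption 3.2. Any algorithm making at most $e^{ck}$ queries has error at least $\sqrt{1-\theta^2}-o(1)$ with probability $1-o(1)$.

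## 5 Conclusions

For worst-case flows and signals, black-box compressed sensing tolerates a condition number of $1+(\pi+o(1))/\log\Delta$ and no more. Beyond that point, an efficient guarantee must use more than conditioning, invertibility, likelihood evaluation and regularity of the MAP path near $\lambda=0$.

The two bounds match as $\Delta\to\infty$, and we do not determine the exact threshold at a fixed rate. The lower bounds do not cover algorithms that inspect network weights. The threshold for signals sampled from a fixed flow with a single Gaussian base also remains open.

## Appendix A. Omitted Proofs

We use two standard concentration facts. First, if $f:\mathbb R^n\to\mathbb R^k$ is $b$-Lipschitz and $g$ is standard Gaussian, the Poincaré inequality and Gaussian concentration give
$$\Pr\{\|f(g)-\mathbb Ef(g)\|>b(\sqrt k+t)\}\le e^{-t^2/2}.\tag{5}$$
Second, a 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-c_0dt^2}$, where $c_0>0$ is absolute.

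### A.1 Proof of Lemma 3.6

We may assume $0<\varepsilon\le1$, since the isometric case follows by taking a limit. We begin with a quantitative form of the reflection proof of the Mazur–Ulam theorem (Väisälä, 2003; see Gevirtz, 1983, for related stability estimates).

**Lemma A.1.** For all $x,x'$,
$$\Big\|F\Big(\frac{x+x'}2\Big)-\frac{F(x)+F(x')}2\Big\|\le6\varepsilon\|x-x'\|.$$

*Proof.* Let $c=(x+x')/2$ and let $d$ be the left side. Define reflections $S(z)=2c-z$ and $S'(z)=F(x)+F(x')-z$, and put
$$g_1=SF^{-1}S'F,\qquad g_{j+1}=Sg_j^{-1}Sg_j.$$
Each $g_j$ fixes $x$ and $x'$. Both $g_j$ and its inverse are $L_j$-Lipschitz, where $L_j=\exp(2^{j-1}\varepsilon)$.

Let $d_j=\|g_j(c)-c\|$. A reflection moves a point by twice its distance from the center, so $d_1\ge2d/L_1$ and $d_{j+1}\ge2d_j/L_j$. Since $L_{j+1}=L_j^2$, induction gives $d_j\ge2^jd/L_j$. Because $g_j$ fixes $x$, we also have $d_j\le(L_j+1)\|x-x'\|/2$.

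Choose $j\ge1$ with $1/2<2^{j-1}\varepsilon\le1$. Then $d\le\frac12e(e+1)\varepsilon\|x-x'\|\le6\varepsilon\|x-x'\|$. ∎

Below, constants in $O(\cdot)$ are absolute unless subscripted. Our class of maps is closed under translations and under rescaling domain and range by the same factor.

**Step 1: approximate linearity.** On a segment $[x,x']$, let $M$ be the largest distance between $F$ and its affine interpolant. A maximizing point is the midpoint of an endpoint and another point of the segment. Hence $M\le M/2+6\varepsilon\|x-x'\|$, so $M\le12\varepsilon\|x-x'\|$.

Suppose $F(0)=0$, let $v,w$ be unit vectors, and let $B\ge1$. Apply this bound on $[-2Bv,2Bv]$ and $[-2Bw,2Bw]$, and then apply Lemma A.1 to $2av$ and $2bw$. We obtain
$$F(av+bw)=aF(v)+bF(w)+O_B(\varepsilon),\qquad |a|,|b|\le B.\tag{6}$$
Polarization of (3) also gives
$$\langle F(x),F(x')\rangle=\langle x,x'\rangle+O\big(\varepsilon(\|x\|^2+\|x'\|^2)\big).\tag{7}$$

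**Step 2: choosing a plane.** Fix $\beta>0$ so small that
$$\frac{\cosh\beta-\cos\beta}{\sin\beta}\le(1+\gamma/4)\beta.$$
Let $B$ be a positive integer power of $e^\beta$. Constants in $O_B$ may now depend on $\beta$ as well. For $F(0)=0$ and $\|v\|=1$, we claim that
$$\angle(F(Bv),F(v))\le(1+\gamma/4)\varepsilon\log B+O(\varepsilon)+O_B(\varepsilon^2).\tag{8}$$

By (6), this angle is $O_B(\varepsilon)$. If it is nonzero, let $\xi$ be the normalized component of $F(Bv)$ orthogonal to $F(v)$. By surjectivity and (7), $F^{-1}(\xi)$ is within $O(\varepsilon)$ of a unit vector $w\perp v$.

Identify $\operatorname{span}(v,w)$ with $\mathbb C$ by $v=1$ and $w=i$. Let $U$ be the real-linear isometry with $U1=F(v)/\|F(v)\|$ and $Ui=\xi$. Define
$$c_r(\phi)=\frac{F(re^{i\phi})}r,\qquad \omega(r)=\operatorname{avg}_\phi\langle c_r(\phi),U(ie^{i\phi})\rangle.$$
By (6), $\omega(1)=O(\varepsilon)$ and
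$$c_r(\phi)=Ue^{i\phi}+O_B(\varepsilon),\qquad1\le r\le B.\tag{9}$$

**Step 3: comparing neighboring circles.** We compare chords along two opposite families of spirals, the pattern of Michell's (1904) truss. The points $re^{i(\phi\pm\beta)}$ have the same squared distance from $e^\beta re^{i\phi}$, namely $2e^\beta r^2(\cosh\beta-\cos\beta)$. By (3), the squared distances of their images differ by at most $2\sinh\varepsilon$ times this number.

Expand the difference and average over $\phi$. The squared norms cancel, leaving
$$\big|\operatorname{avg}_\phi\langle c_{e^\beta r}(\phi),\,c_r(\phi+\beta)-c_r(\phi-\beta)\rangle\big|\le2\sinh\varepsilon\,(\cosh\beta-\cos\beta).$$
Write $c_r=Ue^{i\phi}+(c_r-Ue^{i\phi})$, and likewise for $c_{e^\beta r}$. Using (9) and $e^{i(\phi+\beta)}-e^{i(\phi-\beta)}=2i\sin\beta\,e^{i\phi}$, the average equals
$$2\sin\beta\,[\omega(e^\beta r)-\omega(r)]+O_B(\varepsilon^2).$$
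Summing over the circles from radius $1$ to $B$ gives
$$|\omega(B)|\le(1+\gamma/4)\varepsilon\log B+O(\varepsilon)+O_B(\varepsilon^2).\tag{10}$$

Put $a=c_B(0)$ and $b=c_B(\pi/2)$. Applying (6) to the rescaled map $F(B\,\cdot)/B$, with coefficients at most one, gives $c_B(\phi)=a\cos\phi+b\sin\phi+O(\varepsilon)$. Therefore
$$\omega(B)=\tfrac12\big(\langle a,Ui\rangle-\langle b,U1\rangle\big)+O(\varepsilon).$$
By (7) and (9),
$$\langle a,Ui\rangle+\langle b,U1\rangle=\langle a,b\rangle-\langle a-U1,b-Ui\rangle=O(\varepsilon)+O_B(\varepsilon^2).$$
Thus $\langle a,Ui\rangle=\omega(B)+O(\varepsilon)+O_B(\varepsilon^2)$. The sine of the angle in (8) is $\langle a,Ui\rangle/\|a\|$, and $\|a\|=1+O(\varepsilon)$. Hence (10) proves (8).

**Step 4: summing over scales.** Choose $B$ large and then $\varepsilon_\gamma$ small, so that the right side of (8) is at most $(1+\gamma/2)\varepsilon\log B$. At the base point $q$, divide the scales from $\theta v$ to $v$ into blocks of ratio $B$. At most one block is shorter, and it contributes $O_B(\varepsilon)$ by (6). The triangle inequality for angles gives
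$$\angle\big(F(q+\theta v)-F(q),F(q+v)-F(q)\big)\le(1+\gamma/2)\varepsilon\log(1/\theta)+O_B(\varepsilon).$$
Finally, the pairs $(q+v,p)$ and $(q,p+v)$ share a midpoint. By Lemma A.1,
$$F(q+v)-F(q)=F(p+v)-F(p)+O(\varepsilon\|v\|),$$
which changes the angle by $O(\varepsilon)$. ∎

### A.2 Proof of Theorem 3.4(a)

**Lemma A.2.** Under the hypotheses of part (a), fix $u\in E$ and $R\ge C\eta$, and suppose $h=u_T-u$ has $\|h\|\le R$. With probability at least $1-e^{-c_1m}$ over $A$ and the randomness of one stage,
$$\|d\|\le2R,\qquad\text{and}\qquad \langle d,h\rangle\ge\gamma R^2/20\ \text{ if }\|h\|\ge R/2.$$
Here $c_1>0$ depends only on $\gamma$, and $C$ is any sufficiently large constant.

*Proof.* Let $\zeta>0$ be a small multiple of $\gamma$. For large $C$ we have $\kappa\le1+\zeta$, $\eta\le\zeta R$ and $k\le\zeta^2m$. Every event used below fails with probability $O(e^{-\Omega(\zeta^2m)})$.

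Put $v=x_T-p$. Then $\|v\|=\|h\|+O(\zeta R)$. Write $v=\|v\|\hat v$ with $\hat v$ a unit vector, and let $a=A\hat v$. The residual $r=\|v\|a+e$ is independent of $A(I-\hat v\hat v^\top)$. Hence
$$A^\top r=\langle a,r\rangle\hat v+\tau(g-\langle g,\hat v\rangle\hat v),\qquad \tau=\|r\|/\sqrt m,$$
where $g\sim N(0,I_n)$ is independent of $a$ and has been completed by an independent coordinate along $\hat v$. On the event that $|\|a\|-1|\le\zeta$, $|\langle g,\hat v\rangle|\le\zeta\sqrt m$ and $\|g\|\le2\sqrt n$, we obtain
$$A^\top r=v+\tau g+O(\zeta R),\qquad\|r\|\le2R.\tag{11}$$

For $\theta\ge\zeta/\sqrt\Delta$, the bound in Lemma 3.6 is at most
$$(1-\gamma)(1+\gamma/2)\frac\pi2+O_\gamma\Big(\frac1{\log\Delta}\Big)\le(1-\gamma/4)\frac\pi2.\tag{12}$$
The cosine of such an angle is at least $\gamma/4$.

*Inverse step.* Let $F=H^{-1}$ and $q=p+\theta\tau g$. Note that $\theta\tau=\|r\|/\sqrt n$. Conditionally on $a$, the map $g\mapsto\theta^{-1}\Pi F(p+\theta\tau g)$ is $\sqrt\kappa\,\tau$-Lipschitz with values in $E$. By (5), its values at $g$ and $g'$ differ by $O(\zeta R)$. Together with (11), this gives
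$$d=\Pi b+O(\zeta R),\qquad b=\theta^{-1}[F(q+\theta v)-F(q)].$$
We have $\|b\|=\|h\|+O(\zeta R)$, so $\|d\|\le2R$.

If $\|h\|\ge R/2$, then $\|q-p\|\le4R\le12\|v\|$. Also $F(p+v)-F(p)=z_T-u=h+O(\zeta R)$. Since $\theta=\Delta^{-1/2}$ and $h\in E$, Lemma 3.6 and (12) yield
$$\langle d,h\rangle\ge(\gamma/4)\|h\|^2-O(\zeta R^2).\tag{13}$$

*Forward step.* Put $\rho=R/\sqrt k$ and $J=\mathbb E[\nabla H(u+\rho\xi)]\Pi$, where $\xi$ is standard Gaussian in $E$. Given $A$, the vector $d$ averages $n$ independent vectors of mean $J^\top A^\top r$ and norm $O(R\sqrt{n/m})$. Its expected distance from that mean is $O(R/\sqrt m)$, so the bounded differences inequality gives $d=J^\top A^\top r+O(\zeta R)$. By (5), $\tau\|J^\top g\|=O(\zeta R)$. Thus
$$d=J^\top v+O(\zeta R),$$
and $\|d\|\le2R$.

Suppose $\|h\|\ge R/2$. Write $\hat h=h/\|h\|$ and $\xi=\xi_1\hat h+\xi'$ with $\xi'\perp\hat h$. Gaussian integration by parts and the symmetry of $\xi_1$ give
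$$J\hat h=\mathbb E[\xi_1^2\,b(\xi)],\qquad b(\xi)=\frac{H(q+2\rho|\xi_1|\hat h)-H(q)}{2\rho|\xi_1|},$$
where $q=u+\rho\xi'-\rho|\xi_1|\hat h$. We always have $\|b(\xi)\|=1+O(\zeta)$.

Consider the set where $\zeta\le|\xi_1|\le1/\zeta$ and $\|\xi\|\le2\sqrt k$. Its complement contributes $O(\zeta)$ to the expectation. On this set, $\|q-u\|\le4\|h\|$, and $\theta=2\rho|\xi_1|/\|h\|$ lies in $[\zeta/\sqrt k,1]$ because $k=\Delta$ is large. Lemma 3.6, applied to $H$, bounds the angle between $b(\xi)$ and $H(u+h)-H(u)$ by (12). Since $H(u+h)-H(u)=v+O(\zeta R)$, we again obtain (13).

For small $\zeta$, the right side of (13) is at least $\gamma R^2/20$. ∎

We now show that $\|u_T-u\|\le R$ throughout the algorithm. It holds initially. Suppose it holds at some stage where the conclusion of Lemma A.2 is valid. Recall that $\gamma/20=4\alpha$. If $\|h\|\ge R/2$, then
$$\|h-\alpha d\|^2\le(1-8\alpha^2+4\alpha^2)R^2.$$
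Otherwise $\|h-\alpha d\|\le(1/2+2\alpha)R$. In both cases $\|h-\alpha d\|\le(1-2\alpha^2)R$. Rounding adds at most $\alpha^2R/2$, so the invariant is preserved.

The radii are deterministic. At radius $R$, a volume comparison shows that at most $(9/\alpha^2)^k$ points of the current lattice lie within $R$ of $u_T$. Draw each stage's randomness in advance, and apply Lemma A.2 to all these points at all stages. The total failure probability is at most
$$\ell(9/\alpha^2)^ke^{-c_1m}\le\ell e^{-m/C}.$$
The bound on $\ell$ follows from the geometric decrease of $R$. At termination $R<C\eta$, so $\|\hat x-x_T\|\le\sqrt\kappa\,(R+\eta)\le2C\eta$. ∎

### A.3 Proof of Theorem 3.4(b)

Put $s=\kappa^{1/2}-\kappa^{-1/2}$, and suppose $\theta\in(0,1)$ satisfies (4). Then there are $\sigma_0<1$ and a smooth function $\psi:[0,1]\to[0,\pi/2]$ with
$$\psi=0\text{ on }[0,\theta],\qquad\psi=\pi/2\text{ on }[\sigma_0,1],\qquad|\sigma\psi'(\sigma)|\le s.$$
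Choose $\varrho>0$ with $(1+\varrho^2)^{-1/2}>\sigma_0$, and write $[x]=(\|x\|^2+\varrho^2)^{1/2}$.

For an oriented plane with orthogonal projection $P$, put $\sigma_P(x)=\|Px\|/[x]$. The *twist* $T_P$ rotates $Px$ by the angle $\psi(\sigma_P(x))$ and leaves $x-Px$ unchanged.

**Lemma A.3.** A composition of twists in mutually orthogonal planes $P_1,\dots,P_K$ is a smooth, volume-preserving diffeomorphism satisfying (3).

*Proof.* Each twist is smooth, since it is the identity near points with $P_jx=0$. It preserves $\|x\|$ and every $\sigma_j=\sigma_{P_j}$. The twists therefore commute, and replacing $\psi$ by $-\psi$ gives the inverse.

The Jacobian is a rotation times $I+M$, where
$$M=\sum_j\psi'(\sigma_j)\,(J_jx)\,\nabla\sigma_j^\top$$
and $J_jx$ is $P_jx$ rotated by a quarter turn. Rotation in any of the planes preserves every $\sigma_i$. Hence $\nabla\sigma_i\perp J_jx$, and $M^2=0$.

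Let $\dot z$ be the derivative of $x/[x]$ in a direction $\dot x$. Then $\|\dot z\|\le\|\dot x\|/[x]$ and $|\langle\nabla\sigma_j,\dot x\rangle|\le\|P_j\dot z\|$. The vectors $J_jx$ are orthogonal with norms $\sigma_j[x]$, so
$$\|M\dot x\|^2\le s^2[x]^2\sum_j\|P_j\dot z\|^2\le s^2\|\dot x\|^2.$$

Since $M^2=0$, the singular value decomposition of $M$ splits $I+M$ orthogonally into an identity block and planar shears of size at most $s$. A shear of size $s$ has determinant one and singular values $(\sqrt{s^2+4}\pm s)/2=\kappa^{\pm1/2}$. Integrating these bounds for the map and its inverse proves (3). ∎

**The hard instance.** Draw independent uniform unit vectors $u\in E$ and $w\in E^\perp$. Let $P$ project onto their span, oriented from $u$ to $w$. Set
$$H=T_P,\qquad x_T=H(u)=w,\qquad y=Aw.$$
Note that $H(E)\subset E\oplus\mathbb Rw$. If $m\ge k+1$, then $A$ is almost surely injective on this subspace, which proves the uniqueness claim.

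**Lemma A.4.** Suppose $n\ge m+2k$ and $t=\frac13\big(\theta-\sqrt{m/(n-k)}\big)>0$. Every algorithm making $Q$ queries has $\|\hat x-x_T\|\ge\sqrt{1-\theta^2}$, except with probability $6(Q+1)e^{-c_0kt^2}$.

*Proof.* Condition on the algorithm's randomness. Write $w=w_\parallel+w_\perp$, where $w_\perp$ is the projection onto $E^\perp\cap\ker A$. Concentration on the sphere gives
$$\|w_\parallel\|\le\sqrt{m/(n-k)}+t$$
except with probability $2e^{-c_0kt^2}$.

The pair $(A,y)$ determines $w_\parallel$. Given this pair, $u$ remains uniform. The vector $w_\perp$ is uniform on a sphere of radius at most one, in a space of dimension $n-k-m\ge k$.

Run the algorithm on $(A,y)$, answering all queries as if $H$ were the identity. Its queries and output are then functions of $(A,y)$. For each of these $Q+1$ points $q$,
$$|\langle q,u\rangle|\le t\|q\|,\qquad|\langle q,w_\perp\rangle|\le t\|q\|,$$
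except with probability $4e^{-c_0kt^2}$. When all these events hold, every such point satisfies
$$\|Pq\|\le|\langle q,u\rangle|+|\langle q,w\rangle|\le\theta\|q\|<\theta[q].$$
Both $H$ and $H^{-1}$ are then the identity near every query. By induction, the true run coincides with the simulated one. Its output satisfies $|\langle\hat x,w\rangle|\le\theta\|\hat x\|$, which implies $\|\hat x-w\|^2\ge1-\theta^2$. ∎

To finish part (b), take $\theta=\Delta^{-1/(2+\gamma)}$. Since $s\ge\log\kappa$,
$$s\log(1/\theta)\ge\frac{(1+\gamma)\pi}{2+\gamma}>\frac\pi2,$$
so (4) holds. For large $C$ we have $n\ge m+2k$, $\sqrt{1-\theta^2}\ge0.9$, and $\sqrt{m/(n-k)}\le\sqrt{2/\Delta}\le\theta/2$. Thus $t\ge\theta/6$. Using $\Delta\le k$,
$$kt^2\ge k^{\gamma/(2+\gamma)}/36\ge k^{\gamma/3}/36.$$
Lemma A.4 now gives the result, since $k\ge C$. ∎

### A.4 Proof of Theorem 4.1

Use the hard instance above. The number $t$ is now bounded away from zero, so Lemma A.4 gives the error bound in statement 3 for small $c$.

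Since $H$ preserves volume, after dropping an additive constant the loss is
$$\mathcal L(x;\lambda)=\|A(x-w)\|^2+\tfrac\lambda2\|D^{-1}H^{-1}(x)\|^2,\qquad\mathcal L(w;\lambda)=\lambda k/2.$$
With probability $1-o(1)$, we have $\|A\|=O_\delta(1)$ and $\|Av\|\ge\|v\|/2$ on $E\oplus\mathbb Rw$.

Suppose $\mathcal L(x;\lambda)\le\lambda k$. Then $\|A(x-w)\|\le\sqrt{\lambda k}$, and $H^{-1}(x)$ is within $n^{-2}\sqrt{2k}$ of $E$. So $x$ is within $o(1)$ of $H(E)\subset E\oplus\mathbb Rw$, and
$$\|x-w\|\le2\sqrt{\lambda k}+o(1).\tag{14}$$
This applies to every point within $\lambda k/2$ of the minimum loss. The same argument applies to (2), with $\lambda=0$. Statement 2 follows, and so does the rest of statement 3 once $2\sqrt c<\sqrt{1-\theta^2}$.

By the choice of $\varrho$, there is $r_0>0$, independent of $n$, such that $\sigma_P>\sigma_0$ within distance $r_0$ of any unit vector of the plane. On the ball of radius $r_0$ around $w$ we therefore have $H^{-1}=O^\top$, where $O$ is the linear quarter turn. There the loss is a strongly convex quadratic for every $\lambda>0$.

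Minimizers exist by coercivity. For small $c$, (14) places them within $r_0/2$ of $w$. They must therefore equal the unique minimizer of that quadratic:
$$x^*(\lambda)=\Sigma A^\top\big(A\Sigma A^\top+\tfrac\lambda2I\big)^{-1}y,\qquad\Sigma=OD^2O^\top.$$
The same reasoning identifies (2) with the value at $\lambda=0$. Since $A\Sigma A^\top$ is positive definite, this path is Lipschitz.

Finally, $\|D^{-1}H^{-1}(x)\|^2$ is smooth and homogeneous of degree two as a function of $(x,\varrho)\ne0$. Its Hessian is therefore bounded. ∎

### A.5 Proof of Theorem 4.2

Since (4) is strict, we may construct $\psi$ with $|\sigma\psi'|\le s'$ for some $s'<s$. Fix $t=(\theta-\sqrt\delta)/4$ and $K=\lceil8/t^2\rceil$. Let $\mu>0$ be a small constant, then let $c>0$ be sufficiently small, and put $N=\lceil e^{2ck}\rceil$.

By concentration on the sphere, there are unit vectors $u_1,\dots,u_N\in E$ with pairwise inner products at most $\mu$ in absolute value. Independent uniform unit vectors $w_1,\dots,w_N\in E^\perp$ have the same property with probability $1-o(1)$. Let $P_j$ project onto $\operatorname{span}(u_j,w_j)$, oriented from $u_j$ to $w_j$, and set
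$$H=T_{P_1}\circ\dots\circ T_{P_N},\qquad\nu=\frac1N\sum_{j=1}^N\mathcal N(u_j,n^{-4}I).$$

**Conditioning.** Let $\mathcal J(x)=\{j:\sigma_{P_j}(x)\ge t/2\}$. For small $\mu$, any $K+1$ of the planes satisfy $\sum_j\|P_jx\|^2\le2\|x\|^2$. Hence $|\mathcal J(x)|\le K$.

A twist preserves $\|x\|$ and changes the value of $\sigma_{P_j}$ for another plane by at most $4\mu$. Take $4K\mu<t/2$. Induction along the composition shows that
$$\sigma_{P_j}<t\text{ at every intermediate point, for all }j\notin\mathcal J(x).\tag{15}$$
Since $t<\theta$, only the twists in $\mathcal J(x)$ act near $x$. The same holds for $H^{-1}$.

Orthonormalizing the frames of these at most $K$ planes changes them by $O_K(\mu)$. At points of a given norm, $T_P(x)/[x]$ and $\nabla T_P(x)$ are Lipschitz in the frame and in $x/[x]$, with constants depending only on $\psi$. Thus $\nabla H(x)$ is within $O_{K,\psi}(\mu)$ of a Jacobian covered by Lemma A.3 with shear bound $s'$. For small $\mu$, its singular values lie in $[\kappa^{-1/2},\kappa^{1/2}]$, which proves (3).

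**Hardness.** Let $j$ be the mixture component of $z$, and write $w=w_j$. With probability $1-o(1)$, only the $j$th twist acts at $z$, and it acts as a linear quarter turn. By rotational invariance, we may therefore take $x_T=w+n^{-2}g$, with $g$ an independent standard Gaussian vector. Reveal $g$ to the algorithm, so that its data are $(A,Aw)$.

Form $H'$ by replacing $w_j$ with an independent copy. Then $j$, $w$ and the list of planes defining $H'$ are independent. Run the algorithm with oracle $H'$ and data $(A,Aw)$.

Its queries are independent of $j$. By (15), for each query the $j$th plane of $H'$ has $\sigma<t$ at all intermediate points, except with probability $K/N$. This covers both $H'$ and its inverse.

Let $\tilde q$ be the intermediate point at which the $j$th twist is applied. Given $(A,Aw)$, it is independent of $w_\perp$. As in Lemma A.4, for large $n$,
$$|\langle\tilde q,w\rangle|\le(\sqrt\delta+3t)\|\tilde q\|$$
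except with probability $O(e^{-c_0kt^2})$. Together with $|\langle\tilde q,u_j\rangle|<t[\tilde q]$, this shows that the true $j$th twist is also the identity near $\tilde q$.

The runs with $H$ and $H'$ therefore agree, except with probability
$$O\big(e^{ck}(K/N+e^{-c_0kt^2})\big)+o(1)=o(1).$$
The same concentration bound gives $|\langle\hat x,w\rangle|\le\theta\|\hat x\|$ for the output. Hence $\|\hat x-x_T\|\ge\sqrt{1-\theta^2}-o(1)$. ∎
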